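# MINIMAX TESTS OF LATTICE AND SUBGROUP HYPOTHESES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baraud, Huet and Laurent showed how to test that the mean of a Gaussian vector lies in a set closed under addition. We determine how far their bound can be improved when the set is a closed subgroup of $\mathbb R^n$, for instance a lattice. To the group we attach spacings $t_1\le\dots\le t_n$. For a known noise level $\sigma$, the squared minimax separation rate is of order $\sum_{t_i\le\sigma}t_i^2+\sigma^2\sqrt{\#\{i:t_i>\sigma\}}$, provided that no spacing lies within a logarithmic factor of $\sigma$. Without this proviso, the formula holds up to logarithmic factors in the rate and in the noise level. Two lattices with equal spacings show that a factor $\sqrt{\log n}$ in the noise level is unavoidable in both directions. The upper bound extends to an adaptive test with unknown variance, given enough residual degrees of freedom and projections that preserve the group. Finally, for a regular dyadic design, we construct one group, depending on $n$ and $\sigma$, for which the Hölderian rates of Baraud, Huet and Laurent are optimal with no logarithmic loss.

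**Mathematics Subject Classification.** 62G10, 62C20, 11H06.

**Keywords and phrases:** Minimax lower bound, adaptive test, lattice, quantal hypothesis, reverse Minkowski theorem.

## 1. INTRODUCTION

Suppose that we observe
$$\mathbf Y=\mathbf f+\boldsymbol\varepsilon,\qquad \mathbf f\in\mathbb R^n,\quad \boldsymbol\varepsilon\sim\mathcal N(0,\sigma^2I_n),\tag{1}$$
and let $d$ denote the Euclidean distance. Baraud, Huet and Laurent [3] test the hypothesis $\mathbf f\in\mathcal C$ for any set $\mathcal C$ that contains $0$ and satisfies

**Condition (A):** $\mathcal C+\mathcal C\subset\mathcal C$.

They use linear spaces $S_m$, $m\in\mathcal M$, of dimensions $D_m$, whose orthogonal projectors $\Pi_m$ satisfy

**Property (S):** $\Pi_m(\mathcal C)\subset\mathcal C$ for every $m\in\mathcal M$.

Their test rejects when one of the distances $d(\Pi_m\mathbf Y,\mathcal C)$ is large. Apart from the price of multiple testing, the squared separation that they guarantee is of order
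$$\inf_{m\in\mathcal M}\left[d^2(\mathbf f,S_m)+\sigma^2D_m\right].\tag{2}$$
They point out that $D_m$ can be replaced by $\sqrt{D_m}$ when $\mathcal C$ is a linear space.

Condition (A) requires neither convexity nor invariance under dilations. The closed symmetric sets that satisfy it are exactly the closed subgroups of $\mathbb R^n$, which we call *groups*. They include the linear spaces and all lattices. For example, testing that a Gaussian vector with known covariance $\Sigma$ has an integer mean amounts to taking $\mathcal C=\Sigma^{-1/2}\mathbb Z^n$. We ask what should replace $\sigma^2D_m$ for a given group.

The answer involves numbers $0\le t_1\le\dots\le t_n\le\infty$, the *spacings* of $\mathcal C$. For $\mathcal C=\prod_it_i\mathbb Z$ they are the $t_i$, and in general they are defined from the determinants of sublattices. Set
$$R^2(u)=\sum_{i:\,t_i\le u}t_i^2+u^2\sqrt{\#\{i:t_i>u\}},\qquad u>0.\tag{3}$$
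We prove that, for known $\sigma$, the minimax separation rate is of order $R(\sigma)$ if no spacing lies in a logarithmic window around $\sigma$. For an arbitrary group, the rate lies between the values of $R$ at the two ends of the window, up to a logarithmic factor. The test based on $d(\mathbf Y,\mathcal C)$ attains the upper bounds. Thus fine spacings contribute additively, because shifts along them cannot be seen, while coarse spacings behave like linear constraints.

Two examples mark the limits of any improvement. The first shows that the spacings do not determine the rate, even polynomially, when they are within a factor of order $\sqrt{\log n}$ of $\sigma$. The second is a group for which the Hölderian rates deduced from (2) in [3] are optimal up to a constant.

For linear hypotheses the minimax rate is classical, see Baraud [2], and adaptive tests are given in [4]. Juditsky and Nemirovski [12] obtained lower bounds for cones of positive, monotone and convex functions that are within logarithmic factors of estimation rates. Blanchard, Carpentier and Gutzeit [5] showed that the squared rate for a closed convex set is at most of order $\sigma^2n$, and that the orthant reaches this order up to logarithms. The only convex groups are the linear spaces, so these results do not cover lattices. Conversely, ours say nothing new about positivity or monotonicity.

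The hypothesis that measurements are multiples of a unit goes back to Broadbent [6] and Kendall [13], and general lattices arise in satellite positioning [11]. We know of no earlier minimax separation rate for lattice hypotheses. The closest problem is that of Goldreich and Goldwasser [9], who distinguish a noisy lattice point from a noisy point of one *given* translate.

Our tools come from the geometry of numbers. They are the canonical filtration of Stuhler [19] and Grayson [10], the smoothing argument of Micciancio and Regev [17], and the reverse Minkowski theorem of Regev and Stephens-Davidowitz [18]. The link between $\sum t_i^2$ and the covering radius of a lattice is due to [18] and Dadush [8]. Our Lemma 2 is a variant of Dadush's lower bound, in which the distant point must lie in a prescribed subspace.

Section 2 defines the spacings and the tests. The separation rates are stated in Section 3 and the two examples in Section 4. All proofs are in Section 5.

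## 2. THE HYPOTHESES AND THE TESTING PROCEDURE

### 2.1. The spacings of a group

A lattice $\Gamma$ is a discrete subgroup of $\mathbb R^n$, of any rank. Its determinant and its dual $\Gamma^*$ are taken inside its linear span, with $\det\{0\}=1$. It is *stable* if $\det\Gamma=1$ and all its sublattices have determinant at least $1$.

Every group is of the form $\mathcal C=V\oplus\Lambda$, where $V$ is a linear space and $\Lambda\subset V^\perp$ is a lattice, of rank $r$ say. Let $P$ be the largest convex function on $[0,r]$ such that $P(\operatorname{rank}\Gamma)\le\log\det\Gamma$ for all sublattices $\Gamma$ of $\Lambda$. The spacings of $\mathcal C$ are, in nondecreasing order:

- the value $0$, repeated $\dim V$ times;
- the numbers $\exp(P(i)-P(i-1))$ for $1\le i\le r$;
- the value $\infty$, repeated $n-r-\dim V$ times.

We use three known results.

*Canonical filtration* ([10, 19], see also [18, Sect. 2]). Let $a_1<\dots<a_p$ be the distinct spacings in $]0,\infty[$, with multiplicities $n_1,\dots,n_p$. There are sublattices $\{0\}=\Lambda_0\subset\dots\subset\Lambda_p=\Lambda$ such that $\Lambda_j=\Lambda\cap\operatorname{span}\Lambda_j$, $\operatorname{rank}\Lambda_j=n_1+\dots+n_j$ and $\log\det\Lambda_j=P(\operatorname{rank}\Lambda_j)$. The projection $B_j$ of $\Lambda_j$ orthogonally to $\Lambda_{j-1}$ is $a_j$ times a stable lattice of rank $n_j$.

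*Reverse Minkowski theorem.* Let $\tau_n$ be the smallest $\tau\ge1$ such that
$$\sum_{v\in\Gamma}e^{-\tau^2\|v\|^2/2}\le\frac32\tag{4}$$
for every lattice $\Gamma$ of rank at most $n$ whose sublattices all have determinant at least $1$. By [18, Th. 1.2],
$$\tau_n\le26(\log n+2).\tag{5}$$
A recent preprint of Letwin, Reis and Rothvoss [16] improves this to $\tau_n=O(\sqrt{\log n})$. Our proofs need only (5).

*Covering radius.* There is an absolute constant $K$ such that every point in the span of a stable lattice of rank $k$ is within distance $\sqrt{Kk}$ of that lattice. This is derived in [18, Sect. 6] from the slicing conjecture, which Klartag and Lehec [14] have since proved.

### 2.2. The tests

Throughout, $\alpha,\beta>0$ and $\gamma=1-\alpha-\beta>0$. The letter $\xi$ denotes a standard Gaussian vector of the appropriate space.

When $\sigma$ is known, the *distance test* rejects if $d(\mathbf Y,\mathcal C)$ exceeds the $1-\alpha$ quantile of $d(\boldsymbol\varepsilon,\mathcal C)$. It has level $\alpha$, since these two variables coincide when $\mathbf f\in\mathcal C$.

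When $\sigma$ is unknown, we take as in [3] a finite collection of spaces $S_m$ with Property (S), all contained in a space $\mathcal S_n$ of codimension $\nu\ge1$. The quantiles used in [3] may depend on $\sigma$ when $\mathcal C$ is not invariant under dilations, so we change the calibration. Let $x_\alpha$ be the $\alpha/2$ quantile of the $\chi^2(\nu)$ distribution, and set $\hat\sigma^2=d^2(\mathbf Y,\mathcal S_n)/x_\alpha$. Let $r_m(\eta)$ be the supremum, over $0\le\eta'\le\eta$, of the $1-\alpha/(2|\mathcal M|)$ quantile of $d(\eta'\Pi_m\xi,\mathcal C)$. The *adaptive test* rejects if
$$\max_{m\in\mathcal M}\left[d(\Pi_m\mathbf Y,\mathcal C)-r_m(\hat\sigma)\right]>0.\tag{6}$$
Neither test uses the spacings.

## 3. NON ASYMPTOTIC SEPARATION RATES

### 3.1. The minimax rate of a group

Let $\rho^*(\mathcal C,\sigma)$ be the infimum of those $\rho>0$ for which some test, possibly depending on $\sigma$, has level $\alpha$ on $\mathcal C$ and power at least $1-\beta$ whenever $d(\mathbf f,\mathcal C)\ge\rho$.

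**Theorem 1.** *Let $\mathcal C$ be a closed subgroup of $\mathbb R^n$, let $\sigma>0$, and define $R$ by (3). Set*
$$\kappa=6+\log_2(1/\gamma),\qquad u_-=\frac{\sigma}{\kappa\tau_n},\qquad u_+=\kappa\tau_n\sigma .$$
*There are constants $c,C>0$, depending only on $\alpha$ and $\beta$, such that*
$$\frac{c}{\tau_n}R(u_-)\le\rho^*(\mathcal C,\sigma)\le C\,R(u_+).\tag{7}$$
*If no spacing of $\mathcal C$ belongs to $]u_-,u_+]$, then*
$$c\,R(\sigma)\le\rho^*(\mathcal C,\sigma)\le C\,R(\sigma).\tag{8}$$
*The distance test achieves both upper bounds.*

**Comments.**

- The spacings of a linear space are $0$ or $\infty$. In that case (8) always applies and gives the classical rate $\sigma(\operatorname{codim}\mathcal C)^{1/4}$.
- For every stable lattice of rank $n$, the rate is of order $\sigma n^{1/4}$ if $\sigma<1/(\kappa\tau_n)$, and of order $\sqrt n$ if $\sigma\ge\kappa\tau_n$.
- The function $R$ is nondecreasing. Hence, for every group, the distance test applied to the average of $\lceil(\kappa\tau_n)^4\rceil$ independent copies of $\mathbf Y$ has separation at most $(C/c)\tau_n\rho^*(\mathcal C,\sigma)$.
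- The width of the window is examined in Section 4.1. We make no claim of optimality for the prefactor $1/\tau_n$ in (7).

### 3.2. Level and power of the adaptive test

Let $t_{m,1},\dots,t_{m,D_m}$ be the spacings of $\mathcal C\cap S_m$, viewed as a subgroup of $S_m$. Set
$$T_m=\sum_{i:\,t_{m,i}\le6\tau_n\sigma}t_{m,i}^2,\qquad N_m=\#\{i:t_{m,i}>6\tau_n\sigma\},\qquad \ell=\log\frac{6|\mathcal M|}{\alpha\beta}.$$

**Theorem 2.** *Let $\mathcal C$ be a closed subgroup of $\mathbb R^n$, and let the spaces $S_m\subset\mathcal S_n$ satisfy Property (S). The test (6) has level $\alpha$ for every $\sigma>0$. Assume moreover that $\nu\ge\max(n/4,16\ell)$. Then, for some absolute constant $C_0$, its power is at least $1-\beta$ as soon as*
$$d^2(\mathbf f,\mathcal C)\ge C_0\min_{m\in\mathcal M}\left[d^2(\mathbf f,S_m)+\min\left\{T_m+\sigma^2\sqrt{N_m\ell},\ \sigma^2D_m\right\}+\sigma^2\ell\right].\tag{9}$$

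**Comment.** The second term of the inner minimum recovers (2). For a linear hypothesis, the first recovers the $\sqrt{D_m}$ of [4]. If $\mathbf f$ is known to lie in $S_m$ and $\sigma$ is known, then $\Pi_m\mathbf Y$ is sufficient. The lower bounds of Theorem 1 for $\mathcal C\cap S_m$ therefore apply to every level-$\alpha$ test of $\mathcal C$ over alternatives in $S_m$.

## 4. EXAMPLES

### 4.1. Two lattices with the same spacings

**Theorem 3.** *Let $0<\zeta<1/4$. For all $n$ large enough in terms of $\zeta$, $\alpha$ and $\beta$, there are lattices $\Lambda,\Lambda'\subset\mathbb R^n$ with the same spacings, all in $[1,2]$, such that*
$$\rho^*(\Lambda,\sigma)^2\ge n^{1-\zeta}\quad\text{and}\quad\rho^*(\Lambda',\sigma)^2\le n^{1/2+\zeta}\qquad\text{whenever}\quad\frac5{\sqrt{\zeta\log n}}\le\sigma\le\frac{\sqrt{\zeta\log n}}5.$$

**Comment.** For both lattices, $R^2(u)\le\sqrt n$ if $u<1$ and $R^2(u)\ge n$ if $u\ge2$. Suppose that the factor $\kappa\tau_n$ in $u_+$ were replaced by $o(\sqrt{\log n})$. The upper bound in (7) would then fail by a power of $n$, for $\Lambda$ at the smallest $\sigma$ above. The same change in $u_-$ would make the lower bound fail, for $\Lambda'$ at the largest $\sigma$. With the bound of [16] on $\tau_n$, both ends of the window therefore have the optimal order.

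### 4.2. Uniform rates of testing

Let $n$ be a power of $2$ and $x_i=i/n$. For $s\in\,]0,1]$ and $L>0$, let $\mathcal H_s(L)$ be the set of vectors $(F(x_i))_{i\le n}$ such that $|F(x)-F(y)|\le L|x-y|^s$ on $[0,1]$. For $m\le n$ a power of $2$, let $S_m$ consist of the vectors that are constant on each cell $](l-1)/m,l/m]$. Set
$$D^*=\left(\frac{nL^2}{\sigma^2}\right)^{1/(1+2s)},\qquad\text{so that}\qquad\frac{\sigma^2D^*}n=L^{2/(1+2s)}\left(\frac{\sigma^2}n\right)^{2s/(1+2s)}.$$
For $D^*\le n/4$, Corollary 1 of [3] gives power $1-\beta$ over $\mathcal H_s(L)$ as soon as $d^2(\mathbf f,\mathcal C)\ge C\sigma^2(D^*+\log\log n)$.

**Theorem 4.** *For every power of two $n$ and every $\sigma>0$, there is a closed subgroup $\mathcal C\subset\mathbb R^n$ that satisfies Property (S) for all these spaces $S_m$ and has the following property. Let $s\in\,]0,1]$ and $L>0$ satisfy $D_0\le D^*\le n$, where $D_0$ depends only on $\alpha$ and $\beta$. Then no test of level $\alpha$ on $\mathcal C\cap\mathcal H_s(L)$ has power at least $1-\beta$ throughout*
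$$\left\{\mathbf f\in\mathcal H_s(L):\ d^2(\mathbf f,\mathcal C)\ge10^{-6}\sigma^2D^*\right\}.$$

**Comment.** The test may use $\sigma$, $s$ and $L$, and the same group serves for all $s$ and $L$. Hence, under its own assumptions, Corollary 1 of [3] is optimal up to a constant in the range $\max(D_0,\log\log n)\le D^*\le n/4$.

## 5. PROOFS

### 5.1. Splitting a group at a given scale

Let $W_j=V\oplus\operatorname{span}\Lambda_j$ and let $Q_j$ be the orthogonal projector onto $W_j^\perp$. Then $B_j=Q_{j-1}\Lambda_j$ has full rank in $E_j=W_j\cap W_{j-1}^\perp$, and $\det B_j=a_j^{n_j}$.

Fix $u>0$. Let $J$ be the number of indices $j$ with $a_j\le u$, and set
$$k=\#\{i:t_i\le u\}=\dim W_J,\qquad N=n-k,\qquad T=\sum_{i\le k}t_i^2,\qquad t_*=t_{k+1},$$
with $t_{n+1}=\infty$. Write $Q=Q_J$ and $\Gamma=Q\mathcal C$. The latter is a lattice in the $N$-dimensional space $W_J^\perp$, and it equals $\{0\}$ if $t_*=\infty$.

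We shall use Poisson's formula. For a lattice $G$ of rank $l$ and $x\in\operatorname{span}G$, it reads
$$\frac{\det G}{(2\pi\eta^2)^{l/2}}\sum_{v\in G}e^{-\|x-v\|^2/(2\eta^2)}=\sum_{w\in G^*}e^{-2\pi^2\eta^2\|w\|^2}\cos(2\pi\langle w,x\rangle).\tag{10}$$

**Lemma 1.**

(i) *For all $x\in\mathbb R^n$, $\ d^2(Qx,\Gamma)\le d^2(x,\mathcal C)\le d^2(Qx,\Gamma)+KT$.*

(ii) *If $0<\eta\le t_*/\tau_N$ and $x\in W_J^\perp$, then $\sum_{v\in\Gamma}e^{-\|x-v\|^2/(2\eta^2)}\le3/2$.*

(iii) *We have $\sum_{w\in\Lambda_J^*\setminus\{0\}}e^{-\tau_n^2u^2\|w\|^2/2}\le1/2$.*

*Proof.* (i) The first inequality holds because $Q$ is a contraction. For the second we use successive rounding, as in [1]. Choose $v\in\mathcal C$ with $\|Q(x-v)\|=d(Qx,\Gamma)$. For $j=J,\dots,1$ in turn, add to $v$ an element of $\Lambda_j$ so that the component of $x-v$ in $E_j$ has squared norm at most $Kn_ja_j^2$. This is possible by the covering radius bound for $B_j$, and it leaves $Q_j(x-v)$ unchanged. Finally, cancel the component in $V$.

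(ii) We may assume that $t_*<\infty$. Let $r_J=\operatorname{rank}\Lambda_J$, and let $G$ be a sublattice of $\Gamma$ of rank $l$. Its preimage in $\Lambda$ has rank $r_J+l$ and determinant $\det\Lambda_J\cdot\det G$. Hence
$$\log\det G\ge P(r_J+l)-P(r_J)\ge l\log t_*.$$
Thus (4) applies to $\Gamma/t_*$, which gives the claim for $x=0$. By (10), the sum is largest at $x=0$ among points of $\operatorname{span}\Gamma$. A component of $x$ orthogonal to that span only decreases it.

(iii) Let $G$ be a sublattice of $\Lambda_J^*$ of rank $l$. To bound $\det G$ from below, we may assume that $G=\Lambda_J^*\cap\operatorname{span}G$. Then $\Lambda_J\cap G^\perp$ has rank $r_J-l$ and determinant $\det\Lambda_J\cdot\det G$, so
$$\log\det G\ge P(r_J-l)-P(r_J)\ge-l\log u.$$
Thus (4) applies to $u\Lambda_J^*$. ∎

### 5.2. Proof of Theorem 1: the lower bounds

We split $\mathcal C$ at $u=u_-$, set $\delta=\gamma/100$, and prove that
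$$\rho^*(\mathcal C,\sigma)^2\ge\frac16\sum_{i\le k}\min\left(\frac{t_i}5,\frac{t_*}{\tau_n}\right)^2,\tag{11}$$
$$\rho^*(\mathcal C,\sigma)^2\ge\delta^4\min(\sigma,t_*)^2\sqrt N.\tag{12}$$
Since $t_i\le u_-<t_*$ for $i\le k$, these bounds are at least $T/(150\tau_n^2)$ and $\delta^4u_-^2\sqrt N$. This gives the lower bound in (7).

If no spacing lies in $]u_-,u_+]$, then $t_*/\tau_n\ge\sigma$ and $R^2(\sigma)=T+\sigma^2\sqrt N$. The two bounds become $T/150$ and $\delta^4\sigma^2\sqrt N$, which gives the lower bound in (8).

**Proof of (11).** We may assume that $J\ge1$. Let $E=\operatorname{span}\Lambda_J$. We need a point of $E$ that is far from the whole group. A point far from $\Lambda_J$ is not enough, since points of $\mathcal C$ outside $E$ may come closer to it. The following lemma, proved at the end of this subsection, deals with this.

**Lemma 2.** *There is $h\in E$ such that $d^2(h,\mathcal C)$ is at least the right-hand side of (11).*

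All points of $h+\Lambda_J$ are at the same distance from $\mathcal C$. It therefore suffices to rule out a test $\phi$ with level $\alpha$ on $\Lambda_J$ and power at least $1-\beta$ on $h+\Lambda_J$. After averaging over the noise orthogonal to $E$, we may regard $\phi$ as a function from $E$ to $[0,1]$.

Fix a basis of $\Lambda_J$. Let $A_M(y)$ be the average of $\phi(y+v)$ over the lattice points $v$ whose coordinates lie in $\{1,\dots,M\}$. Then
$$\mathbb E A_M(h+\sigma\xi)-\mathbb EA_M(\sigma\xi)\ge\gamma.\tag{13}$$
For each $v\in\Lambda_J$, we have $\sup_y|A_M(y+v)-A_M(y)|\to0$ as $M\to\infty$. By dominated convergence, reducing $h+\sigma\xi$ and $\sigma\xi$ modulo $\Lambda_J$ to a fixed fundamental domain changes each expectation by $o(1)$.

By (10), the reduced vectors have densities with respect to the uniform law that differ from $1$ by at most
$$\sum_{w\in\Lambda_J^*\setminus\{0\}}e^{-2\pi^2\sigma^2\|w\|^2}\le\Bigg(\sum_{w\in\Lambda_J^*\setminus\{0\}}e^{-\tau_n^2u_-^2\|w\|^2/2}\Bigg)^{4\pi^2\kappa^2}\le2^{-\kappa}.$$
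Here we used $\sigma=\kappa\tau_nu_-$ and Lemma 1(iii). The two reduced laws are thus within $2^{-\kappa}<\gamma$ in total variation. This contradicts (13) for large $M$.

**Proof of (12).** Assume that $N\ge1$. Set $\eta=\delta\min(\sigma,t_*)N^{-1/4}$ and draw $\mathbf f=\eta\xi$ in $W_J^\perp$. By (5), $\tau_N\le64N^{1/4}$, so that $\sqrt2\,\eta\le t_*/\tau_N$. For $v\in\Gamma$, a Gaussian integration gives
$$\mathbb E\exp\left(-\frac{\|\mathbf f-v\|^2}{2\delta^2\eta^2}\right)=\left(\frac{\delta^2}{1+\delta^2}\right)^{N/2}\exp\left(-\frac{\|v\|^2}{2(1+\delta^2)\eta^2}\right)\le\delta^Ne^{-\|v\|^2/(4\eta^2)}.$$
Sum over $v$, and apply Lemma 1(i), (ii) and Markov's inequality. We get
$$\mathbb P\left(d(\mathbf f,\mathcal C)<\delta\eta\sqrt N\right)\le\tfrac32(\delta\sqrt e)^N\le3\delta .$$

Under this prior, the Kullback–Leibler divergence of the law of $\mathbf Y$ from its law under $\mathbf f=0$ is
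$$\frac N2\left[\frac{\eta^2}{\sigma^2}-\log\left(1+\frac{\eta^2}{\sigma^2}\right)\right]\le\frac{N\eta^4}{4\sigma^4}\le\frac{\delta^4}4.$$
By Pinsker's inequality, a level-$\alpha$ test has average power at most $\alpha+\delta$. If its power were at least $1-\beta$ whenever $d(\mathbf f,\mathcal C)\ge\delta\eta\sqrt N$, this average would be at least $1-\beta-3\delta$. That is impossible because $4\delta<\gamma$, and (12) follows.

**Proof of Lemma 2.** For $x\in W_j^\perp$ and $\eta>0$, define
$$\Psi_j(x,\eta)=-2\eta^2\log\sum_{v\in Q_j\Lambda}e^{-\|x-v\|^2/(2\eta^2)}.$$
This is $-2$ times the logarithm of the $\ell^q$ (quasi-)norm of the family $(e^{-\|x-v\|^2/2})_v$, with $q=\eta^{-2}$. It is therefore nonincreasing in $\eta$, and it is at most $d^2(x,Q_j\Lambda)$. Set $\eta_j=\min(a_j/5,t_*/\tau_n)$, which is nondecreasing in $j$.

The lattice $Q_{j-1}\Lambda$ is the disjoint union, over $v\in Q_j\Lambda$, of sets $v+w_v+B_j$ with $w_v\in E_j$. Let $x\in W_j^\perp$, and let $y$ be uniform on a fundamental domain of $B_j$ in $E_j$. Then
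$$\mathbb E\sum_{v\in Q_{j-1}\Lambda}e^{-\|x+y-v\|^2/(2\eta_j^2)}=\left(\frac{\sqrt{2\pi}\,\eta_j}{a_j}\right)^{n_j}\sum_{v\in Q_j\Lambda}e^{-\|x-v\|^2/(2\eta_j^2)}.$$
Since $\sqrt{2\pi e}<5$, the factor in front is at most $e^{-n_j/2}$. Consequently some $y\in E_j$ satisfies
$$\Psi_{j-1}(x+y,\eta_j)\ge\Psi_j(x,\eta_j)+n_j\eta_j^2.\tag{14}$$

Start from $x=0$ and $j=J$. By Lemma 1(ii) and $\tau_N\le\tau_n$,
$$\Psi_J(0,\eta_J)\ge-2\eta_J^2\log(3/2)\ge-\tfrac56\eta_J^2.$$
Apply (14) for $j=J,\dots,1$. Between two steps, replace $\eta_j$ by $\eta_{j-1}$, which cannot decrease $\Psi_{j-1}$. We end with a point $h\in E$ such that
$$d^2(h,\mathcal C)=d^2(h,\Lambda)\ge\Psi_0(h,\eta_1)\ge\sum_{j\le J}n_j\eta_j^2-\frac56\eta_J^2\ge\frac16\sum_{j\le J}n_j\eta_j^2 .$$
The last expression is the right-hand side of (11). ∎

### 5.3. Proof of Theorem 1: the upper bounds

For $\ell>0$, write $z_N=N+2\sqrt{N\ell}+2\ell$. By [15, Lemma 1], a $\chi^2(N)$ variable exceeds $z_N$ with probability at most $e^{-\ell}$, and falls below $N-2\sqrt{N\ell}$ with probability at most $e^{-\ell}$.

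**Lemma 3.** *Split $\mathcal C$ at some $u\ge6\tau_n\sigma$. For all $\eta\ge0$ and $\ell>0$,*
$$\mathbb P\left(d^2(\eta\xi,\mathcal C)>KT+\eta^2z_N\right)\le e^{-\ell}.\tag{15}$$
*If $d^2(\mathbf f,\mathcal C)\ge KT+64\sigma^2\ell$, then with probability at least $1-\frac52e^{-\ell}$,*
$$d^2(\mathbf Y,\mathcal C)\ge\sigma^2\left(N-2\sqrt{N\ell}\right)+\tfrac12\left(d^2(\mathbf f,\mathcal C)-KT\right).\tag{16}$$

Take $u=u_+$ and $\ell=\log(3/(\alpha\beta))$. By (15), the squared threshold of the distance test is at most $KT+\sigma^2z_N$. By (16), its power is at least $1-\beta$ when
$$d^2(\mathbf f,\mathcal C)\ge3KT+\sigma^2\left(8\sqrt{N\ell}+64\ell\right).$$
If $N\ge1$, the right-hand side is at most a constant times $T+\sigma^2\sqrt N$. If $N=0$, Lemma 1(i) shows that no $\mathbf f$ satisfies $d^2(\mathbf f,\mathcal C)>KT$, so the same bound holds for the squared separation.

Finally, $T+\sigma^2\sqrt N$ is at most $R^2(u_+)$, and it equals $R^2(\sigma)$ if no spacing lies in $]u_-,u_+]$. This completes the proof of Theorem 1.

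**Proof of Lemma 3.** Lemma 1(i) gives $d^2(\eta\xi,\mathcal C)\le\eta^2\|Q\xi\|^2+KT$, and hence (15).

Now set $x=Q\mathbf f$, $g=Q\boldsymbol\varepsilon$ and $\Delta=d(x,\Gamma)$. By Lemma 1(i), $\Delta^2\ge d^2(\mathbf f,\mathcal C)-KT\ge64\sigma^2\ell$. The probability that $\langle x-v,g\rangle<-\|x-v\|^2/4$ for some $v\in\Gamma$ is at most
$$\sum_{v\in\Gamma}e^{-\|x-v\|^2/(32\sigma^2)}\le e^{-\Delta^2/(64\sigma^2)}\sum_{v\in\Gamma}e^{-\|x-v\|^2/(64\sigma^2)}\le\tfrac32e^{-\ell}.$$
Lemma 1(ii) applies in the last step because $\sqrt{32}\,\sigma\le u/\tau_n\le t_*/\tau_N$. Outside this event, every $v\in\Gamma$ satisfies
$$\|x+g-v\|^2\ge\|g\|^2+\tfrac12\|x-v\|^2 .$$
Therefore $d^2(\mathbf Y,\mathcal C)\ge\|g\|^2+\Delta^2/2$, and the lower deviation bound for $\|g\|^2/\sigma^2$ gives (16). ∎

### 5.4. Proof of Theorem 2

**Level of the test.** A noncentral $\chi^2$ variable is stochastically larger than the central one with the same degrees of freedom [3, Lemma 1]. Hence $\mathbb P(\hat\sigma<\sigma)\le\alpha/2$. If $\mathbf f\in\mathcal C$, then $\Pi_m\mathbf f\in\mathcal C$ and $d(\Pi_m\mathbf Y,\mathcal C)=d(\Pi_m\boldsymbol\varepsilon,\mathcal C)$. This distance exceeds $r_m(\sigma)$ with probability at most $\alpha/(2|\mathcal M|)$. Since $r_m$ is nondecreasing, a union bound gives the level.

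**Power of the test.** Let $m$ achieve the minimum in (9), and set $b=d(\mathbf f,S_m)\ge d(\mathbf f,\mathcal S_n)$. By Property (S), $d(x,\mathcal C)=d(x,\mathcal C\cap S_m)$ for $x\in S_m$. Pythagoras' theorem then yields
$$d^2(\Pi_m\mathbf f,\mathcal C)\ge d^2(\mathbf f,\mathcal C)-b^2.\tag{17}$$

With probability at least $1-2e^{-\ell}$,
$$d^2(\mathbf Y,\mathcal S_n)\le b^2+2b\sigma\sqrt{2\ell}+\sigma^2z_\nu\le2b^2+\sigma^2\left(\nu+2\sqrt{\nu\ell}+4\ell\right).$$
Since $\nu\ge16\ell$, we also have $x_\alpha\ge\nu-2\sqrt{\nu\ell}\ge\nu/2$. On this event, therefore,
$$\hat\sigma^2\le\sigma^2+4b^2/\nu+10\sigma^2\sqrt{\ell/\nu}.$$
For $0\le N\le n\le4\nu$ we have $z_N\le2N+3\ell\le9\nu$. It follows that, for an absolute constant $C_1$,
$$\hat\sigma^2z_N\le\sigma^2N+C_1\left(b^2+\sigma^2\sqrt{N\ell}+\sigma^2\ell\right).\tag{18}$$

Suppose first that the inner minimum in (9) is its first term. Apply Lemma 3 in the space $S_m$ to the group $\mathcal C\cap S_m$, with $u=6\tau_n\sigma$. By (15), $r_m^2(\hat\sigma)\le KT_m+\hat\sigma^2z_{N_m}$. For $C_0$ large enough, (16) and (17) give
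$$d^2(\Pi_m\mathbf Y,\mathcal C)\ge\sigma^2\left(N_m-2\sqrt{N_m\ell}\right)+\tfrac12\left(d^2(\mathbf f,\mathcal C)-b^2-KT_m\right)$$
with probability at least $1-\frac52e^{-\ell}$. When we compare this with (18), the terms $\sigma^2N_m$ cancel. The test thus rejects if $C_0$ is large enough.

Suppose now that the inner minimum is $\sigma^2D_m$. Since $0\in\mathcal C$, we have $r_m^2(\hat\sigma)\le\hat\sigma^2z_{D_m}$. With probability at least $1-e^{-\ell}$,
$$d(\Pi_m\mathbf Y,\mathcal C)\ge d(\Pi_m\mathbf f,\mathcal C)-\sigma\sqrt{z_{D_m}}.$$
By (17) and (18), the test again rejects if $C_0$ is large enough. In both cases the probability of failure is at most $5e^{-\ell}\le\beta$. ∎

### 5.5. Proofs of Theorems 3 and 4

Both examples combine Wyner's coset coding [20] with the lattices obtained from binary codes by Construction A [7]. We write $\bar\Phi$ for the standard normal tail function. The following lemma is proved at the end of this subsection.

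**Lemma 4.** *Let $D\ge1$, $\eta>0$ and $\theta=2\bar\Phi(1/(2\eta))$. There are a lattice $\Lambda$ with $2\mathbb Z^D\subset\Lambda\subset\mathbb Z^D$, an integer $\omega$, and random vectors $Z,Z'\in\{0,1\}^D$, independent of $\xi$, such that:*

(i) *almost surely, $Z\in\Lambda$ and $d^2(Z',\Lambda)\ge\omega$;*

(ii) $\sum_{i\le\omega}\binom Di\ge2^{\lfloor\theta D/2\rfloor}$;

(iii) *for all $\eta'\ge\eta$, the laws of $Z+\eta'\xi$ and $Z'+\eta'\xi$ are within $e^{-\theta D/7}$ in total variation.*

**Proof of Theorem 3.** Apply Lemma 4 with $D=n$ and $\eta=5/\sqrt{\zeta\log n}$, so that $\theta=n^{-\zeta/200+o(1)}$. The sum in (ii) is at most $(n+1)^\omega$, so $\omega\ge n^{1-\zeta}$ for large $n$. Also $e^{-\theta n/7}<\gamma$ for large $n$. By (i) and (iii), $\rho^*(\Lambda,\sigma)^2\ge\omega$ for all $\sigma\ge\eta$.

Sublattices of $\mathbb Z^n$ have determinant at least $1$, so the spacings of $\Lambda$ are at least $1$. The dual of the last block $B_p$ is contained in $\Lambda^*\subset\frac12\mathbb Z^n$. Hence $a_p^{-n_p}\ge2^{-n_p}$, and the spacings are at most $2$.

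Let $\Lambda'=\prod_it_i\mathbb Z$, where the $t_i$ are the spacings of $\Lambda$. By the Cauchy–Binet formula, the least determinant of a sublattice of $\Lambda'$ of rank $l$ is $t_1\cdots t_l$. So $\Lambda'$ has the same spacings as $\Lambda$. To test $\Lambda'$ we use a weighted form of Kendall's cosine statistic [13]:
$$U=\sum_{i=1}^ne^{2\pi^2\sigma^2/t_i^2}\cos(2\pi Y_i/t_i).$$
Its variance is at most $ne^{4\pi^2\sigma^2}$. Its mean is $\sum_i\cos(2\pi f_i/t_i)$, which equals $n$ on $\Lambda'$. In general the mean is at most $n-2d^2(\mathbf f,\Lambda')$, because $1-\cos(2\pi x)\ge8x^2$ for $|x|\le1/2$. By Chebyshev's inequality, for $\sigma\le\sqrt{\zeta\log n}/5$,
$$\rho^*(\Lambda',\sigma)^2\le C(\alpha,\beta)\sqrt n\,e^{2\pi^2\sigma^2}\le C(\alpha,\beta)\,n^{1/2+0.8\zeta}.$$
This is at most $n^{1/2+\zeta}$ for large $n$. ∎

**Proof of Theorem 4.** Let $\chi$ take the values $-1,1,1,-1$ on the four left-open quarters of $]0,1]$ and vanish elsewhere. Set $\psi(x)=\chi(x)\,d(x,\frac14\mathbb Z)$. The function $\psi$ is $1$-Lipschitz, is bounded by $1/8$, and is affine between consecutive multiples of $1/8$.

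Call $D$ a *level* if it is a power of $8$ and $D\le n/8$. For each level $D$ and $1\le l\le D$, define
$$\mathbf e_{D,l}=\sqrt{D/n}\,\big(\chi(Dx_i-l+1)\big)_{i\le n},\qquad\mathbf g_{D,l}=16\sqrt{D/n}\,\big(\psi(Dx_i-l+1)\big)_{i\le n}.$$
The vectors $\mathbf e_{D,l}$ are orthonormal. We claim that
$$\langle\mathbf g_{D,l},\mathbf e_{D',l'}\rangle=\mathbf 1\{D=D',\,l=l'\}.\tag{19}$$

- If $D'<D$, then $\mathbf e_{D',l'}$ is constant on the support of $\mathbf g_{D,l}$, whose coordinates sum to zero.
- If $D'>D$, then $\mathbf g_{D,l}$ is affine on the support of $\mathbf e_{D',l'}$. The latter is symmetric on its support and sums to zero, so it is orthogonal to affine sequences.
- If $D'=D$, the supports are disjoint unless $l=l'$. For $l=l'$, we use that $d(\cdot,\frac14\mathbb Z)$ has average $1/16$ over $\{i/M:1\le i\le M\}$ when $8$ divides $M=n/D$.

For each level $D$, let $\Lambda^{(D)}$ be the lattice given by Lemma 4 with $\eta=1/2$, for which $\theta\ge0.3$. Define
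$$\mathcal C=\left\{\mathbf f:\ (\langle\mathbf f,\mathbf e_{D,l}\rangle)_{l\le D}\in\sigma\Lambda^{(D)}\text{ for every level }D\right\}.$$
This is a closed subgroup. We have $\Pi_m\mathbf e_{D,l}=\mathbf e_{D,l}$ if $m\ge4D$, and $\Pi_m\mathbf e_{D,l}=0$ otherwise. Thus $\Pi_m$ either keeps or cancels all the coefficients of a level, and Property (S) holds.

Given $s$ and $L$, let $D$ be the largest power of $8$ not exceeding $D^*/256$. It is a level, and $D>D^*/2048$. Choose $D_0$ so that $D\ge40$ and $e^{-0.3D/7}<\gamma$.

For $z\in\{0,1\}^D$, set $\mathbf f_z=\sigma\sum_lz_l\mathbf g_{D,l}$ and $A=16\sigma\sqrt{D/n}$. The vector $\mathbf f_z$ samples a function that is $AD$-Lipschitz and bounded by $A/8$. The increments of this function are therefore at most $AD^s|x-y|^s$. Since $256D^{1+2s}\le(D^*)^{1+2s}=nL^2/\sigma^2$, we have $AD^s\le L$, and so $\mathbf f_z\in\mathcal H_s(L)$.

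By (19) and Bessel's inequality, $\mathbf f_Z\in\mathcal C$ and $d^2(\mathbf f_{Z'},\mathcal C)\ge\sigma^2\omega$. We have $\lfloor\theta D/2\rfloor\ge D/8$, whereas the binary entropy bound gives $\sum_{i\le D/100}\binom Di\le2^{0.09D}$. Hence $\omega\ge D/100\ge10^{-6}D^*$.

Finally, the vectors $\mathbf g_{D,l}$, $l\le D$, are orthogonal with a common norm $\lambda\le2$. Observing $\mathbf f_z+\boldsymbol\varepsilon$ is thus equivalent to observing $z+\xi/\lambda$. By Lemma 4(iii), the two mixtures are at total variation distance less than $\gamma$, which excludes the test in the statement. ∎

**Proof of Lemma 4.** Let $q=\lfloor\theta D/2\rfloor$, and let $H$ be a uniformly random $q\times D$ matrix over $\mathbb F_2$. Independently, let $I$ be a random set that contains each index with probability $\theta$, independently of the others. Given $I$, the columns of $H$ indexed by $I$ fail to span $\mathbb F_2^q$ with probability at most $2^{q-|I|}$. The overall probability of failure is therefore at most
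$$2^q(1-\theta/2)^D\le e^{-(1-\log2)\theta D/2}\le e^{-\theta D/7}.$$
Fix a matrix $H$ for which the probability of failure over $I$ obeys this bound. The bound is less than $1$, so $H$ has rank $q$.

Let $\Lambda=\{v\in\mathbb Z^D:Hv=0\bmod2\}$. Among the $2^q$ cosets of $\ker H$, choose one whose minimal Hamming weight $\omega$ is largest. Every coset then contains a word of weight at most $\omega$, which gives (ii). Let $Z$ be uniform on $\ker H$ and $Z'$ uniform on the chosen coset. For $v\in\Lambda$, the vector $Z'-v$ has at least $\omega$ odd coordinates, which gives (i).

The laws $\mathcal N(0,\eta^2)$ and $\mathcal N(1,\eta^2)$ have a common part of mass $\theta$. We can therefore generate $z+\eta\xi$ by drawing $I$ and then applying a Markov kernel that depends only on $I$ and $(z_i)_{i\notin I}$. When the columns indexed by $I$ span $\mathbb F_2^q$, both $(Z_i)_{i\notin I}$ and $(Z'_i)_{i\notin I}$ are uniformly distributed. This proves (iii) for $\eta'=\eta$. For $\eta'>\eta$, adding independent noise cannot increase the total variation distance. ∎

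## REFERENCES

[1] L. Babai, On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica* **6** (1986) 1-13.

[2] Y. Baraud, Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* **8** (2002) 577-606.

[3] Y. Baraud, S. Huet and B. Laurent, Adaptive tests of qualitative hypotheses. *ESAIM Probab. Stat.* **7** (2003) 147-159.

[4] Y. Baraud, S. Huet and B. Laurent, Adaptive tests of linear hypotheses by model selection. *Ann. Statist.* **31** (2003) 225-251.

[5] G. Blanchard, A. Carpentier and M. Gutzeit, Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electron. J. Stat.* **12** (2018) 3713-3735.

[6] S.R. Broadbent, Quantum hypotheses. *Biometrika* **42** (1955) 45-57.

[7] J.H. Conway and N.J.A. Sloane, *Sphere packings, lattices and groups*, 3rd ed. Springer, New York (1999).

[8] D. Dadush, On approximating the covering radius and finding dense lattice subspaces, in *Proc. 51st ACM Symposium on Theory of Computing* (2019) 1021-1026.

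[9] O. Goldreich and S. Goldwasser, On the limits of nonapproximability of lattice problems. *J. Comput. System Sci.* **60** (2000) 540-563.

[10] D.R. Grayson, Reduction theory using semistability. *Comment. Math. Helv.* **59** (1984) 600-634.

[11] A. Hassibi and S. Boyd, Integer parameter estimation in linear models with applications to GPS. *IEEE Trans. Signal Process.* **46** (1998) 2938-2952.

[12] A. Juditsky and A. Nemirovski, On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.* **30** (2002) 498-527.

[13] D.G. Kendall, Hunting quanta. *Philos. Trans. Roy. Soc. London Ser. A* **276** (1974) 231-266.

[14] B. Klartag and J. Lehec, Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* **35** (2025) 1147-1168.

[15] B. Laurent and P. Massart, Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28** (2000) 1302-1338.

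[16] B. Letwin, V. Reis and T. Rothvoss, *Strongly log-concave measures and lattices*. Preprint, arXiv:2610.29238 (2026).

[17] D. Micciancio and O. Regev, Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.* **37** (2007) 267-302.

[18] O. Regev and N. Stephens-Davidowitz, A reverse Minkowski theorem. *Ann. of Math.* **199** (2024) 1-49.

[19] U. Stuhler, Eine Bemerkung zur Reduktionstheorie quadratischer Formen. *Arch. Math.* **27** (1976) 604-610.

[20] A.D. Wyner, The wire-tap channel. *Bell System Tech. J.* **54** (1975) 1355-1387.
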